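# A SHORT PROOF OF THE LIMIT THEOREMS FOR SENDER-RECEIVER ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much perturbation theory is needed to estimate the alignment between the sending and receiving roles in a directed network? Anonymous (2026) measures this alignment by the effective shared dimension, and proves that its spectral estimator and a degree-free variant are consistent and, once the average degree outgrows $n^{1/2}$, asymptotically normal. We give a short proof of both theorems, with the same assumptions, rates, probability guarantees and variances. In a suitable basis each estimator is a smooth function of three $d\times d$ moment matrices, and a two-line inequality for the residual of a truncated singular value decomposition replaces all expansions of spectral projections.

## 1 INTRODUCTION

The adjacency matrix of a directed network has two leading singular subspaces: the left one describes how nodes send edges, and the right one how they receive them. Anonymous (2026), henceforth the *source paper*, uses their overlap to estimate the *effective shared dimension* $\Psi_F$ of a directed random dot product graph. Its main theorem (Theorem 4 there) bounds the error of this estimate and gives a central limit theorem. Its Theorem 5 does the same for a degree-free version $\Psi_F^\circ$.

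The only earlier proof we know of is the original one, which passes through eighteen auxiliary results. It expands the $n\times n$ spectral projections using the representation formula of Xia (2021), computes the derivative of each estimator with respect to the adjacency matrix, and bounds that derivative entrywise. The degree-free case needs a second perturbation expansion for the rescaled projections, and each case needs a separate argument for the zero diagonal.

Our contribution is a proof of both theorems (stated in Section 4) from four short propositions. We choose bases of the two singular subspaces whose errors can be written down exactly (Section 5), and then apply the delta method in fixed dimension. No singular vector or spectral projection is expanded, and the degree-free case costs one additional division. Beyond elementary calculus and the classical central limit theorem, we use Weyl's inequality, Bernstein's inequality and the spectral norm bound of Lei & Rinaldo (2015), all of which the original proof also uses.

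Several ingredients have appeared before. From the source paper we keep the moment formula for $\Psi_F$, its differentiation, and the way the two concentration results are applied. That formula is a sum of squared uncentred canonical correlations, for which the delta method is classical (Muirhead & Waternaux, 1980; Romanazzi, 1992). For undirected graphs, Tang et al. (2017) and Levin & Levina (2019) show that smooth statistics of estimated latent positions behave like those of the true positions. We follow the same plan of a Taylor expansion followed by concentration of the linear term.

The closest work in method concerns factor models (Bai, 2003; Bai & Ng, 2020). Bai & Ng simplify proofs by exploiting the freedom to choose a basis, and our basis corresponds to their rotation $\mathbf H_{NT,1}$. The two bounds in our Definition 3 are analogues of their Proposition 1 and Lemma 4. Their results assume distinct eigenvalues and do not give the dependence on sparsity or the tail probabilities required here.

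Finally, quadratic remainder bounds for the singular value decomposition are given by Vu et al. (2020) and Zhong & Ling (2026), among others. Our Proposition 4 is a simple relative of these and of the projection error bound of Luo et al. (2020). We claim no novelty for that inequality, only for the observation that it is all the perturbation theory these theorems need.

## 2 THE DIRECTED RANDOM DOT PRODUCT GRAPH

We work in the setting of the source paper, a directed form of the model of Young & Scheinerman (2007).

**Definition 1** (Directed random dot product graph). Fix compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ such that $\mathbf x^\top\mathbf y\in[0,1]$ on $\mathcal X\times\mathcal Y$, and a distribution $F$ on $\mathcal X\times\mathcal Y$. Let $\rho_n\in(0,1]$. Draw positions $(\mathbf x_i,\mathbf y_i)$, $1\le i\le n$, independently from $F$. Given the positions, the adjacency matrix $\mathbf A$ has zero diagonal and independent entries
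$$\mathbf A_{ij}\sim\mathrm{Bernoulli}(\rho_n\mathbf x_i^\top\mathbf y_j),\qquad i\ne j.$$

For $(\mathbf x,\mathbf y)\sim F$, let $\boldsymbol\mu_x,\boldsymbol\mu_y$ be the means, and put $\Delta_x=\mathbb E[\mathbf x\mathbf x^\top]$, $\Delta_y=\mathbb E[\mathbf y\mathbf y^\top]$ and $\Delta_{xy}=\Delta_{yx}^\top=\mathbb E[\mathbf x\mathbf y^\top]$. The following are Assumptions A1′, A2′ and A3 of the source paper:

**A1.** $\Delta_x$ and $\Delta_y$ are invertible.

**A2.** For some $c_0>0$, both $\mathbf x^\top\boldsymbol\mu_y\ge c_0$ and $\boldsymbol\mu_x^\top\mathbf y\ge c_0$ on $\mathcal X\times\mathcal Y$.

**A3.** $n\rho_n/\log n\to\infty$.

Under **A2** the *normalised positions*
$$\mathbf x^\circ=\frac{\mathbf x}{\mathbf x^\top\boldsymbol\mu_y},\qquad \mathbf y^\circ=\frac{\mathbf y}{\boldsymbol\mu_x^\top\mathbf y}$$
are bounded. We denote their second moments by $\Delta_{x^\circ}$, $\Delta_{y^\circ}$ and $\Delta_{x^\circ y^\circ}=\Delta_{y^\circ x^\circ}^\top$.

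## 3 THE EFFECTIVE SHARED DIMENSION

A point $(\mathbf x,\mathbf y)\in\operatorname{supp}(F)$ has a *sending profile* $(\mathbf x',\mathbf y')\mapsto\rho_n\mathbf x^\top\mathbf y'$ and a *receiving profile* $(\mathbf x',\mathbf y')\mapsto\rho_n\mathbf x'^\top\mathbf y$, both in $L^2(F)$. Dividing these by $\rho_n\boldsymbol\mu_x^\top\mathbf y'$ and $\rho_n\mathbf x'^\top\boldsymbol\mu_y$ respectively gives its *normalised profiles*. The source paper compares the two kinds of profile using the measure of Krzanowski (1979):

**Definition 2** (Effective shared dimension). $\Psi_F$ is the sum of the squared cosines of the principal angles between the span of the sending profiles and the span of the receiving profiles. $\Psi_F^\circ$ is the same quantity for the normalised profiles.

For $d\times d$ matrices with $\mathbf B$ and $\mathbf D$ invertible, let
$$h(\mathbf B,\mathbf C,\mathbf D)=\operatorname{tr}(\mathbf B^{-1}\mathbf C\mathbf D^{-1}\mathbf C^\top),$$
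and write $\Delta=(\Delta_x,\Delta_{xy},\Delta_y)$ and $\Delta^\circ=(\Delta_{x^\circ},\Delta_{x^\circ y^\circ},\Delta_{y^\circ})$. The next result is Proposition 3 of the source paper, whose argument we include in Appendix A.2 for completeness.

**Proposition 1.** *Under **A1**, $\Psi_F=h(\Delta)$. Under **A1** and **A2**, the matrices $\Delta_{x^\circ}$ and $\Delta_{y^\circ}$ are invertible and $\Psi_F^\circ=h(\Delta^\circ)$.*

## 4 ESTIMATING THE EFFECTIVE SHARED DIMENSION

Let $\widehat{\mathbf P}=\widehat{\mathbf U}\widehat{\boldsymbol\Sigma}\widehat{\mathbf V}^\top$ be a singular value decomposition of $\mathbf A$ truncated to its $d$ leading terms. Let $\widehat{\mathbf D}_{\rm out}$ and $\widehat{\mathbf D}_{\rm in}$ be the diagonal matrices of out- and in-degrees, with any zero degree replaced by 1. Writing $\boldsymbol\Pi_{\mathbf M}$ for the orthogonal projection onto the column space of $\mathbf M$, the estimators are
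$$\boxed{\widehat\Psi=\operatorname{tr}\big(\boldsymbol\Pi_{\widehat{\mathbf U}}\boldsymbol\Pi_{\widehat{\mathbf V}}\big)}\qquad\text{and}\qquad\boxed{\widehat\Psi^\circ=\operatorname{tr}\big(\boldsymbol\Pi_{\widehat{\mathbf D}_{\rm out}^{-1}\widehat{\mathbf U}}\boldsymbol\Pi_{\widehat{\mathbf D}_{\rm in}^{-1}\widehat{\mathbf V}}\big)}$$

We use $\mathrm O_{\mathbb P}$ in the strong sense of the source paper: $Z_n=\mathrm O_{\mathbb P}(a_n)$ if each $\gamma>0$ admits a constant $C_\gamma$ with $\mathbb P(\|Z_n\|>C_\gamma a_n)\le n^{-\gamma}$ for all large $n$. Remainders will be measured against
$$\epsilon_n=\frac1{n\rho_n}+\frac{\log n}{n}.$$

**Theorem 2** (Anonymous, 2026, Theorem 4). *Assume **A1** and **A3**. Put $\mathbf T=\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}$,*
$$g(\mathbf x,\mathbf y)=2\mathbf x^\top\mathbf T\mathbf y-\mathbf x^\top\mathbf T\Delta_{yx}\Delta_x^{-1}\mathbf x-\mathbf y^\top\mathbf T^\top\Delta_{xy}\Delta_y^{-1}\mathbf y,$$
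*and $\tau_F^2=\operatorname{Var}g(\mathbf x,\mathbf y)$. Then:*

(i) $\widehat\Psi-\Psi_F=\mathrm O_{\mathbb P}\Big(\sqrt{\tfrac{\log n}{n}}+\tfrac1{n\rho_n}\Big)$.

(ii) *If $n\rho_n/n^{1/2}\to\infty$, then $n^{1/2}(\widehat\Psi-\Psi_F)\to\mathcal N(0,\tau_F^2)$ in distribution.*

**Theorem 3** (Anonymous, 2026, Theorem 5). *Assume **A1**, **A2** and **A3**. Put $\mathbf T^\circ=\Delta_{x^\circ}^{-1}\Delta_{x^\circ y^\circ}\Delta_{y^\circ}^{-1}$,*
$$q_x(\mathbf u,\mathbf v)=2\mathbf u^\top\mathbf T^\circ\mathbf v-2\mathbf u^\top\mathbf T^\circ\Delta_{y^\circ x^\circ}\Delta_{x^\circ}^{-1}\mathbf u,$$
$$q_y(\mathbf u,\mathbf v)=2\mathbf u^\top\mathbf T^\circ\mathbf v-2\mathbf v^\top\mathbf T^{\circ\top}\Delta_{x^\circ y^\circ}\Delta_{y^\circ}^{-1}\mathbf v,$$
*and $q=\frac12(q_x+q_y)$. Let $\tau_F^{\circ2}$ be the variance of*
$$g^\circ(\mathbf x,\mathbf y)=q(\mathbf x^\circ,\mathbf y^\circ)-\mathbb E[q_y(\mathbf x^\circ,\mathbf y^\circ)\mathbf y^\circ]^\top(\mathbf x-\boldsymbol\mu_x)-\mathbb E[q_x(\mathbf x^\circ,\mathbf y^\circ)\mathbf x^\circ]^\top(\mathbf y-\boldsymbol\mu_y).$$
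*Then:*

(i) $\widehat\Psi^\circ-\Psi_F^\circ=\mathrm O_{\mathbb P}\Big(\sqrt{\tfrac{\log n}{n}}+\tfrac1{n\rho_n}\Big)$.

(ii) *If $n\rho_n/n^{1/2}\to\infty$, then $n^{1/2}(\widehat\Psi^\circ-\Psi_F^\circ)\to\mathcal N(0,\tau_F^{\circ2})$ in distribution.*

The proofs are in Appendices A.3 and A.4, and rest on the following construction.

## 5 A CHANGE OF BASIS

Let $\mathbf X,\mathbf Y\in\mathbb R^{n\times d}$ have rows $\mathbf x_i^\top$ and $\mathbf y_i^\top$. Define the degree scale, signal, noise and residual by
$$\delta_n=n\rho_n,\qquad\mathbf P=\rho_n\mathbf X\mathbf Y^\top,\qquad\mathbf E=\mathbf A-\mathbf P,\qquad\mathbf R=\mathbf A-\widehat{\mathbf P}.$$
Whenever $\bar\Delta_x=\mathbf X^\top\mathbf X/n$ and $\bar\Delta_y=\mathbf Y^\top\mathbf Y/n$ are invertible,
$$\mathbf X=\delta_n^{-1}\mathbf P\mathbf Y\bar\Delta_y^{-1},\qquad\mathbf Y=\delta_n^{-1}\mathbf P^\top\mathbf X\bar\Delta_x^{-1}.\tag{1}$$
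The estimators depend on $\widehat{\mathbf U}$ and $\widehat{\mathbf V}$ only through their column spaces, so we may analyse them in any bases, including unobservable ones. We replace $\mathbf P$ by $\widehat{\mathbf P}$ in (1):
$$\boxed{\widehat{\mathbf X}=\delta_n^{-1}\widehat{\mathbf P}\mathbf Y\bar\Delta_y^{-1}}\qquad\text{and}\qquad\boxed{\widehat{\mathbf Y}=\delta_n^{-1}\widehat{\mathbf P}^\top\mathbf X\bar\Delta_x^{-1}}$$
The columns of these matrices lie in the column spaces of $\widehat{\mathbf U}$ and $\widehat{\mathbf V}$ respectively. Since $\widehat{\mathbf P}-\mathbf P=\mathbf E-\mathbf R$, we have the exact identity
$$\widehat{\mathbf X}-\mathbf X=\delta_n^{-1}(\mathbf E\mathbf Y-\mathbf R\mathbf Y)\bar\Delta_y^{-1}.\tag{2}$$

A norm bound on $\mathbf E$ shows that the rows of (2) have root mean square of order at most $\delta_n^{-1/2}$, which is too weak for either theorem. The improvement has two sources. The term $\mathbf E\mathbf Y$ is linear in the noise, so it largely cancels when averaged over the nodes. The term $\mathbf R\mathbf Y$ is of second order in the noise, because the rows of $\mathbf R$ are orthogonal to those of $\widehat{\mathbf P}$.

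## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system. They have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A proves every result stated above and states the external inequalities it uses. No result of the source paper is assumed. The bias correction proposed there is not part of these theorems and is not treated here.

## A PROOFS

### A.1 NOTATION

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\rm Frob}$ for the Frobenius norm. Rows of a matrix carry the matching lower-case letter, so $\widehat{\mathbf X}$ has rows $\widehat{\mathbf x}_i^\top$. The gradients of a function in its first and second vector arguments are $\nabla_1$ and $\nabla_2$.

A *test vector* is a vector $\mathbf a\in\mathbb R^n$ with entries $a_i=a(\mathbf x_i,\mathbf y_i)$, for a fixed bounded measurable function $a$. Examples are the all-ones vector $\mathbf 1$ and the columns of $\mathbf X$ and $\mathbf Y$. Every test vector has norm $O(\sqrt n)$.

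An event holds with *overwhelming probability* if it fails with probability $O(n^{-\gamma})$ for every $\gamma>0$. Restricting to such an event does not affect $\mathrm O_{\mathbb P}$ bounds, and finitely many such bounds may be added or multiplied. If $Z_n=\mathrm O_{\mathbb P}(a_n)$ with $a_n\to0$, then $\|Z_n\|$ is below any fixed positive constant with overwhelming probability. Under **A3**, $\epsilon_n\to0$.

### A.2 PROOF OF PROPOSITION 1

Since $\Delta_x$ is invertible, the vectors $\mathbf x$ occurring in $\operatorname{supp}(F)$ span $\mathbb R^d$. The sending profiles therefore span the same space as the coordinates of $\mathbf y'$, and the coordinates of $\Delta_y^{-1/2}\mathbf y'$ form an orthonormal basis of it. Likewise, the coordinates of $\Delta_x^{-1/2}\mathbf x'$ form an orthonormal basis for the span of the receiving profiles. The cosines of the principal angles are the singular values of the matrix of inner products between these bases, so
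$$\Psi_F=\|\Delta_x^{-1/2}\Delta_{xy}\Delta_y^{-1/2}\|_{\rm Frob}^2=h(\Delta).$$
Under **A2** we have $0<\mathbf x^\top\boldsymbol\mu_y\le1$, so $\Delta_{x^\circ}\succeq\Delta_x$, and similarly $\Delta_{y^\circ}\succeq\Delta_y$. The two families of normalised profiles have the same spans as the coordinates of $\mathbf y'^\circ$ and $\mathbf x'^\circ$, so the same argument gives $\Psi_F^\circ=h(\Delta^\circ)$. □

### A.3 PROOF OF THEOREM 2

The first proposition is deterministic, and is the only perturbation bound we need.

**Proposition 4.** $\max\{\|\mathbf R\mathbf P^\top\|,\|\mathbf R^\top\mathbf P\|\}\le2\|\mathbf E\|^2$.

*Proof.* Weyl's inequality for singular values states that $|\sigma_k(\mathbf A)-\sigma_k(\mathbf P)|\le\|\mathbf E\|$ (Horn & Johnson, 2012, Corollary 7.3.5). As $\mathbf P$ has rank at most $d$, it gives $\|\mathbf R\|=\sigma_{d+1}(\mathbf A)\le\|\mathbf E\|$. Now $\mathbf R\widehat{\mathbf P}^\top=\mathbf 0$ and $\mathbf P=\widehat{\mathbf P}+\mathbf R-\mathbf E$, so
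$$\|\mathbf R\mathbf P^\top\|=\|\mathbf R(\mathbf R-\mathbf E)^\top\|\le2\|\mathbf E\|^2.$$
Transposing $\mathbf A$ and $\mathbf P$ gives the other bound. □

Next we collect the standard concentration estimates.

**Proposition 5.** *Under **A3**, for any test vectors $\mathbf a$ and $\mathbf b$:*

(i) $\frac1n\sum_ia_i-\mathbb E[a_1]=\mathrm O_{\mathbb P}(\sqrt{\log n/n})$.

(ii) $\mathbf a^\top\mathbf E\mathbf b=\mathrm O_{\mathbb P}(\sqrt{n\delta_n\log n})$.

(iii) $\max_i|(\mathbf E\mathbf 1)_i|+\max_i|(\mathbf E^\top\mathbf 1)_i|=\mathrm O_{\mathbb P}(\sqrt{\delta_n\log n})$.

(iv) $\|\mathbf E\|=\mathrm O_{\mathbb P}(\sqrt{\delta_n})$.

*Proof.* The diagonal entries of $\mathbf E$ lie in $[-\rho_n,0]$. They contribute $O(\delta_n)=O(\sqrt{n\delta_n})$ to (ii) and $O(1)$ to (iii) and (iv), so may be ignored. Given the positions, the other entries are independent, centred, bounded by 1 and of variance at most $\rho_n$.

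Let $S$ be a sum of independent centred variables, each bounded in absolute value by a constant $K$, with total variance at most $Kv$. Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that
$$\mathbb P(|S|>t)\le2\exp\{-t^2/(2Kv+2Kt/3)\}.$$
Hence $S=\mathrm O_{\mathbb P}(\sqrt{v\log n})$ whenever $v\ge\log n$. Taking $v=n$ gives (i). Conditionally on the positions, $v=n\delta_n$ gives (ii), and $v=\delta_n$ with a union bound gives (iii). The constants do not depend on the positions.

For (iv) we use Theorem 5.2 of Lei & Rinaldo (2015). It states that if $\mathbf G$ is the adjacency matrix of an undirected graph on $m$ nodes with independent edges, each of probability at most $D/m$, where $D\ge c\log m$ and $c>0$, then for every $r>0$
$$\mathbb P\big(\|\mathbf G-\mathbb E\mathbf G\|>C(r,c)\sqrt D\big)\le m^{-r}.$$
Apply this, given the positions, to $\mathbf G=\left(\begin{smallmatrix}\mathbf 0&\mathbf A\\\mathbf A^\top&\mathbf 0\end{smallmatrix}\right)$ with $m=2n$ and $D=2\delta_n$. □

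By (i) and **A1**, the inverses $\bar\Delta_x^{-1}$ and $\bar\Delta_y^{-1}$ exist with overwhelming probability and are $\mathrm O_{\mathbb P}(1)$. We work on the event that they exist, so that $\widehat{\mathbf X}$ and $\widehat{\mathbf Y}$ are defined.

**Definition 3** (Negligible error). A random matrix $\mathbf N$ with $n$ rows and a fixed number of columns is *negligible* if
$$\tfrac1n\|\mathbf N\|_{\rm Frob}^2=\mathrm O_{\mathbb P}(\epsilon_n)\qquad\text{and}\qquad\tfrac1n\mathbf a^\top\mathbf N=\mathrm O_{\mathbb P}(\epsilon_n)\ \text{ for each test vector }\mathbf a.$$

This property can be checked column by column. It is preserved by sums, and by right multiplication by any $d\times d$ matrix which is $\mathrm O_{\mathbb P}(1)$.

**Proposition 6.** *Under **A1** and **A3**, the following are negligible:*

(i) *$\delta_n^{-1}\mathbf E\mathbf b$ and $\delta_n^{-1}\mathbf E^\top\mathbf b$, for any test vector $\mathbf b$.*

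(ii) *$\widehat{\mathbf X}-\mathbf X$ and $\widehat{\mathbf Y}-\mathbf Y$.*

*Proof.* By symmetry it suffices to treat the first member of each pair.

(i) Proposition 5(iv) and (ii) give
$$\frac{\|\mathbf E\mathbf b\|^2}{n\delta_n^2}=\mathrm O_{\mathbb P}\Big(\frac1{\delta_n}\Big),\qquad\frac{\mathbf a^\top\mathbf E\mathbf b}{n\delta_n}=\mathrm O_{\mathbb P}\bigg(\sqrt{\frac1{\delta_n}\cdot\frac{\log n}n}\bigg),$$
and both rates are at most $\epsilon_n$.

(ii) In view of (2) and part (i), we need only show that $\delta_n^{-1}\mathbf R\mathbf Y$ is negligible. By (1) and Propositions 4 and 5(iv),
$$\|\mathbf R\mathbf Y\|_{\rm Frob}=\delta_n^{-1}\|\mathbf R\mathbf P^\top\mathbf X\bar\Delta_x^{-1}\|_{\rm Frob}\le2\delta_n^{-1}\|\mathbf E\|^2\|\mathbf X\|_{\rm Frob}\|\bar\Delta_x^{-1}\|=\mathrm O_{\mathbb P}(\sqrt n).$$
For $\mathbf N=\delta_n^{-1}\mathbf R\mathbf Y$, the first quantity in Definition 3 is therefore $\mathrm O_{\mathbb P}(\delta_n^{-2})$. The second is $\mathrm O_{\mathbb P}(\delta_n^{-1})$ by the Cauchy–Schwarz inequality. □

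The last proposition is the delta method. It makes no reference to the graph, so it will also apply to the normalised positions.

**Proposition 7.** *Let $(\mathbf x_i,\mathbf y_i)$ be i.i.d. from any fixed distribution of bounded support satisfying **A1**, with $\Delta$ and $g$ formed from its moments. Suppose that $\epsilon_n\to0$, and that random matrices $\widetilde{\mathbf X},\widetilde{\mathbf Y}\in\mathbb R^{n\times d}$ satisfy*
$$\tfrac1n\|\widetilde{\mathbf X}-\mathbf X\|_{\rm Frob}^2+\tfrac1n\|\widetilde{\mathbf Y}-\mathbf Y\|_{\rm Frob}^2=\mathrm O_{\mathbb P}(\epsilon_n).$$
*Then $\mathbb E[g(\mathbf x_1,\mathbf y_1)]=0$, both matrices have rank $d$ with overwhelming probability, and*
$$\operatorname{tr}(\boldsymbol\Pi_{\widetilde{\mathbf X}}\boldsymbol\Pi_{\widetilde{\mathbf Y}})=h(\Delta)+\frac1n\sum_ig(\mathbf x_i,\mathbf y_i)+S_x+S_y+\mathrm O_{\mathbb P}(\epsilon_n),$$
*where*
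$$S_x=\frac1n\sum_i\nabla_1g(\mathbf x_i,\mathbf y_i)^\top(\widetilde{\mathbf x}_i-\mathbf x_i),\qquad S_y=\frac1n\sum_i\nabla_2g(\mathbf x_i,\mathbf y_i)^\top(\widetilde{\mathbf y}_i-\mathbf y_i).$$

*Proof.* Let $\widetilde\Delta=\frac1n(\widetilde{\mathbf X}^\top\widetilde{\mathbf X},\widetilde{\mathbf X}^\top\widetilde{\mathbf Y},\widetilde{\mathbf Y}^\top\widetilde{\mathbf Y})$. By the Cauchy–Schwarz inequality, replacing $\widetilde{\mathbf X},\widetilde{\mathbf Y}$ with $\mathbf X,\mathbf Y$ changes this triple by $\mathrm O_{\mathbb P}(\sqrt{\epsilon_n})$. The bound for i.i.d. averages in Proposition 5(i) then gives $\widetilde\Delta-\Delta=\mathrm O_{\mathbb P}(\sqrt{\epsilon_n})$. Together with **A1** this proves the rank claim, and the formula $\boldsymbol\Pi_{\mathbf M}=\mathbf M(\mathbf M^\top\mathbf M)^{-1}\mathbf M^\top$ gives $\operatorname{tr}(\boldsymbol\Pi_{\widetilde{\mathbf X}}\boldsymbol\Pi_{\widetilde{\mathbf Y}})=h(\widetilde\Delta)$.

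The function $h$ is smooth near $\Delta$. By the product rule, its derivative at $\Delta$ is the linear map
$$L(\mathbf B,\mathbf C,\mathbf D)=2\operatorname{tr}(\mathbf T^\top\mathbf C)-\operatorname{tr}(\mathbf T\Delta_{yx}\Delta_x^{-1}\mathbf B)-\operatorname{tr}(\mathbf T^\top\Delta_{xy}\Delta_y^{-1}\mathbf D).$$
Substitution shows that $L(\mathbf x\mathbf x^\top,\mathbf x\mathbf y^\top,\mathbf y\mathbf y^\top)=g(\mathbf x,\mathbf y)$ and $L(\Delta)=0$. Thus $g$ has mean zero, and by Taylor's theorem
$$h(\widetilde\Delta)-h(\Delta)=L(\widetilde\Delta)+\mathrm O_{\mathbb P}(\epsilon_n)=\frac1n\sum_ig(\widetilde{\mathbf x}_i,\widetilde{\mathbf y}_i)+\mathrm O_{\mathbb P}(\epsilon_n).$$
Since $g$ is a quadratic form on $\mathbb R^{2d}$, this average is exactly
$$\frac1n\sum_ig(\mathbf x_i,\mathbf y_i)+S_x+S_y+\frac1n\sum_ig(\widetilde{\mathbf x}_i-\mathbf x_i,\widetilde{\mathbf y}_i-\mathbf y_i).$$
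The final term is $\mathrm O_{\mathbb P}(\epsilon_n)$ by hypothesis. □

*Proof of Theorem 2.* By Proposition 6(ii), we may apply Proposition 7 to $\widehat{\mathbf X}$ and $\widehat{\mathbf Y}$. With overwhelming probability they have rank $d$, and hence the same column spaces as $\widehat{\mathbf U}$ and $\widehat{\mathbf V}$. Each coordinate of $\nabla_1g(\mathbf x_i,\mathbf y_i)$ or $\nabla_2g(\mathbf x_i,\mathbf y_i)$ defines a test vector, so negligibility gives $S_x,S_y=\mathrm O_{\mathbb P}(\epsilon_n)$. Therefore
$$\widehat\Psi-\Psi_F=\frac1n\sum_ig(\mathbf x_i,\mathbf y_i)+\mathrm O_{\mathbb P}(\epsilon_n).\tag{3}$$
The summands are i.i.d., bounded and centred, so part (i) follows from Proposition 5(i). Under the hypothesis of part (ii) we have $n^{1/2}\epsilon_n\to0$, and the central limit theorem and Slutsky's theorem finish the proof. □

### A.4 PROOF OF THEOREM 3

We apply Proposition 7 to the normalised positions $(\mathbf x_i^\circ,\mathbf y_i^\circ)$. These are i.i.d. and bounded, and satisfy **A1** by Proposition 1. The function $g$ formed from their moments is $q$, and differentiating it shows that
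$$\nabla_1q(\mathbf u,\mathbf v)^\top\mathbf u=q_x(\mathbf u,\mathbf v),\qquad\nabla_2q(\mathbf u,\mathbf v)^\top\mathbf v=q_y(\mathbf u,\mathbf v).\tag{4}$$

**The degrees.** Put $s_i=\mathbf x_i^\top\boldsymbol\mu_y\ge c_0$ and $\widehat s_i=(\mathbf A\mathbf 1)_i/\delta_n$, and let $\bar{\mathbf x},\bar{\mathbf y}$ be the sample means of the positions. Then
$$\widehat s_i-s_i=\mathbf x_i^\top(\bar{\mathbf y}-\boldsymbol\mu_y)+\delta_n^{-1}(\mathbf E\mathbf 1)_i.\tag{5}$$
Propositions 5(i) and 6(i) give $\frac1n\sum_i(\widehat s_i-s_i)^2=\mathrm O_{\mathbb P}(\epsilon_n)$. Proposition 5(i) and (iii) give $\max_i|\widehat s_i-s_i|=\mathrm O_{\mathbb P}(\sqrt{\log n/\delta_n})$. By **A3**, it follows that $\min_i\widehat s_i\ge c_0/2$ with overwhelming probability, in which case no out-degree is zero.

**The rescaled bases.** On this event, $\widetilde{\mathbf X}=\delta_n\widehat{\mathbf D}_{\rm out}^{-1}\widehat{\mathbf X}$ has rows $\widetilde{\mathbf x}_i=\widehat{\mathbf x}_i/\widehat s_i$. Since $\mathbf x_i=s_i\mathbf x_i^\circ$,
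$$\widehat s_i(\widetilde{\mathbf x}_i-\mathbf x_i^\circ)=(\widehat{\mathbf x}_i-\mathbf x_i)-(\widehat s_i-s_i)\mathbf x_i^\circ.\tag{6}$$
Proposition 6(ii) and the degree bounds now give $\frac1n\sum_i\|\widetilde{\mathbf x}_i-\mathbf x_i^\circ\|^2=\mathrm O_{\mathbb P}(\epsilon_n)$. The same holds for $\widetilde{\mathbf Y}=\delta_n\widehat{\mathbf D}_{\rm in}^{-1}\widehat{\mathbf Y}$ by symmetry, so Proposition 7 applies. With overwhelming probability the two matrices have rank $d$, and hence the same column spaces as $\widehat{\mathbf D}_{\rm out}^{-1}\widehat{\mathbf U}$ and $\widehat{\mathbf D}_{\rm in}^{-1}\widehat{\mathbf V}$. Thus
$$\widehat\Psi^\circ-\Psi_F^\circ=\frac1n\sum_iq(\mathbf x_i^\circ,\mathbf y_i^\circ)+S_x+S_y+\mathrm O_{\mathbb P}(\epsilon_n).\tag{7}$$

**The linear terms.** Let $\mathbf w_i=\nabla_1q(\mathbf x_i^\circ,\mathbf y_i^\circ)/s_i$, a fixed bounded function of $(\mathbf x_i,\mathbf y_i)$, so that $S_x=\frac1n\sum_is_i\mathbf w_i^\top(\widetilde{\mathbf x}_i-\mathbf x_i^\circ)$. By the Cauchy–Schwarz inequality and the two mean-square bounds above, replacing the factor $s_i$ by $\widehat s_i$ changes this sum by $\mathrm O_{\mathbb P}(\epsilon_n)$. Hence
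$$\begin{aligned}
S_x&=\frac1n\sum_i\mathbf w_i^\top(\widehat{\mathbf x}_i-\mathbf x_i)-\frac1n\sum_i(\mathbf w_i^\top\mathbf x_i^\circ)(\widehat s_i-s_i)+\mathrm O_{\mathbb P}(\epsilon_n)&&\text{by (6)}\\
&=-\frac1n\sum_i(\mathbf w_i^\top\mathbf x_i^\circ)\,\mathbf x_i^\top(\bar{\mathbf y}-\boldsymbol\mu_y)+\mathrm O_{\mathbb P}(\epsilon_n)&&\text{by (5) and Proposition 6}\\
&=-\Big(\frac1n\sum_iq_x(\mathbf x_i^\circ,\mathbf y_i^\circ)\,\mathbf x_i^\circ\Big)^{\!\top}(\bar{\mathbf y}-\boldsymbol\mu_y)+\mathrm O_{\mathbb P}(\epsilon_n)&&\text{by (4)}\\
&=-\mathbb E[q_x(\mathbf x^\circ,\mathbf y^\circ)\,\mathbf x^\circ]^\top(\bar{\mathbf y}-\boldsymbol\mu_y)+\mathrm O_{\mathbb P}(\epsilon_n),
\end{aligned}$$
where the last line applies Proposition 5(i) to both factors. By symmetry,
$$S_y=-\mathbb E[q_y(\mathbf x^\circ,\mathbf y^\circ)\,\mathbf y^\circ]^\top(\bar{\mathbf x}-\boldsymbol\mu_x)+\mathrm O_{\mathbb P}(\epsilon_n).$$
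Substituting into (7) gives
$$\widehat\Psi^\circ-\Psi_F^\circ=\frac1n\sum_ig^\circ(\mathbf x_i,\mathbf y_i)+\mathrm O_{\mathbb P}(\epsilon_n).$$
The summands are again i.i.d., bounded and centred, so both parts of the theorem follow as they did from (3). □
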